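\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{question}[theorem]{Question}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PR}{\mathbb{P}}

\numberwithin{equation}{section}
\begin{document}

\title[A short proof of entropic stability for Sidon sets]
      {A short proof of sharp entropic stability for Sidon sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a discrete law on an abelian group with entropy at most $D$, for which
the unordered pair of two independent samples has conditional entropy at most $C$
given their sum. Woo proved that, for fixed $D>0$ and $C\to0$, the largest mass
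one may have to discard to reach a Sidon set is asymptotic to $D/\log(1/C)$, also
over the integers. We give a self-contained proof of less than a page. The upper
bound is Markov's inequality followed by Jensen's, and the lower bound is one
explicit law on integers with a single nonzero digit. The same method gives short
proofs of Woo's classification for $B_h[g]$ sets and two R\'enyi orders, and of
the crossover theorem. For loss order at least one, it also gives an asymptotic
formula valid when $C\to0$ and the budget order tends to one from below at any
relative rate.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Two numbers are drawn independently from $\{0,1,3,4\}$, and only their total is
reported. Every total identifies the two numbers except $4=0+4=1+3$, and
discarding any one of the four values removes this exception. If exceptions are
rare under a given law, can they all be removed by discarding values of small
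total probability?

Let $X$ be a discrete random variable in an abelian group, with
$p_a=\PR(X=a)$. Let $U$ be the multiset formed by two independent copies of $X$,
and $S$ its sum. A set is \emph{Sidon} if distinct two-element multisets from it
have distinct sums. Let $\delta(X)$ be the infimum of $\PR(X\notin B)$ over Sidon
sets $B$, and put
\[
  \Phi(C,D)=\sup\{\delta(X):\ H(U\mid S)\le C,\ H(X)\le D\},
\]
where the group is allowed to vary. Write $\Phi^{\Z}(C,D)$ for the supremum over
integer-valued $X$. Logarithms are to base $e$. Answering a question of Li,
Gavalakis, and Kontoyiannis \cite[Section~5]{LGK}, Woo \cite[Theorem~1.1]{Woo}
proved that both quantities are asymptotic to $D/\log(1/C)$. We begin with a
complete proof of this result, with an error term.

\begin{theorem}[Sharp stability for Sidon sets]\label{thm:main}
Fix $D>0$ and write $L=\log(1/C)$. As $C\downarrow0$, both $\Phi(C,D)$ and
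$\Phi^{\Z}(C,D)$ equal
\[
  \frac DL+O_D\Bigl(\frac{\log L}{L^2}\Bigr).
\]
\end{theorem}

\begin{proof}
Assume throughout that $C$ is small in terms of $D$.

\emph{Upper bound.} Call a pair \emph{doubtful} if its conditional probability,
given its sum, is at most $\frac12$. As $H(U\mid S)$ is the mean of minus the
logarithm of this conditional probability, Markov's inequality gives
$\PR(U\text{ is doubtful})\le C/\log2\le2C$. Select a lightest atom from each
doubtful pair, and let $R$ be the set of selected atoms. Each sum has at most one
pair that is not doubtful, so the atoms outside $R$ form a Sidon set. A pair with
lightest atom $a$ has probability at least $p_a^2$, so $\sum_{a\in R}p_a^2\le2C$.
If $\mu=\PR(X\in R)$ is positive, Jensen's inequality with weights $p_a/\mu$ gives
\[
  D\ \ge\ \sum_{a\in R}p_a\log\frac1{p_a}
   \ \ge\ \mu\log\frac{\mu}{\sum_{a\in R}p_a^2}
   \ \ge\ \mu\log\frac{\mu}{2C}.
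\]
Hence either $\mu\le D/L$, or $\mu\le D/(L-\log(2L/D))$.

\emph{Lower bound.} Put
\[
  n=\lceil L^2\rceil,\qquad N=\lceil1/C\rceil,\qquad q=\frac{D}{L+4\log L}.
\]
Let $X=1$ with probability $1-q$, and otherwise let $X$ be uniform on the
integers $j(2n+1)^i$ with $1\le j\le n$ and $1\le i\le N$. Then
\[
  H(X)=q\log\frac{nN}{q}+(1-q)\log\frac1{1-q}
  =q\bigl(L+3\log L+O_D(1)\bigr)\le D.
\]
In base $2n+1$ each atom has one nonzero digit, and two atoms add without
carries. So $S$ reveals $U$ unless both digits occupy the same position $i\ge1$.
That event is visible from $S$, has probability $q^2/N$, and leaves at most $n$
candidates for $U$. Thus $H(U\mid S)\le(q^2/N)\log n\le C$. Finally, a Sidon set
with $b$ atoms in one position has $b(b+1)/2\le2n$, by counting sums. It keeps at
most a fraction $2/\sqrt n\le2/L$ of the atoms in each position $i\ge1$, so
$\delta(X)\ge(1-2/L)q$.
\end{proof}

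\subsection{What happens at other entropy orders?}\label{sec:orders}

Fix integers $h\ge2$ and $g\ge1$. From now on $U$ is the multiset of $h$
independent copies of $X$, and $S$ is its sum. A set is $B_h[g]$ if no more than
$g$ of its $h$-element multisets share a sum, and $\delta(X)$ now denotes the
infimum of $\PR(X\notin B)$ over $B_h[g]$ sets $B$. The R\'enyi entropy
\cite{Renyi} of order $\alpha>0$ is
$H_\alpha(Y)=(1-\alpha)^{-1}\log\sum_y\PR(Y=y)^\alpha$, with $H_1=H$. Following
\cite{Woo}, when $H_\alpha(U)<\infty$ we define the \emph{loss}
\[
  \Delta(X)=\inf_\chi\bigl[H_\alpha(U)-H_\alpha(S,\chi(U))\bigr],
\]
where $\chi$ runs over labellings of the multisets by $\{1,\dots,g\}$. For a
\emph{budget order} $\beta>0$ put
\[
  \Phi(C)=\sup\{\delta(X):\ H_\alpha(U)<\infty,\ \Delta(X)\le C,\ H_\beta(X)\le D\},
\]
over all abelian groups, and let $\Phi^{\Z}(C)$ be the integer version. The next
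statement is \cite[Theorem~1.2]{Woo}.

\begin{theorem}[Woo's classification]\label{thm:phase}
Fix $h\ge2$, $g\ge1$ and $\alpha,\beta,D>0$.
\begin{enumerate}
\item For $\beta<1$ and $\alpha\ge\beta$, as $C\downarrow0$,
\[
  \Phi(C)\asymp C^{\Theta},\qquad
  \Theta=\min\Bigl\{\frac1{h\alpha},\frac{1-\beta}{h\alpha-\beta}\Bigr\}.
\]
\item For $\beta=1$ and $\alpha\ge1$, we have
$\Phi(C)\sim(h\alpha-1)D/\log(1/C)$ as $C\downarrow0$.
\item For $\beta>1$ and $\alpha\ge1$, let $q_*=1-e^{-(\beta-1)D/\beta}$ and
$\nu=\min\{1,(\beta-1)/(h\alpha-1)\}$. The difference $\Phi(C)-q_*$ is nonnegative
for every $C>0$, and is $O(C^\nu)$ as $C\downarrow0$.
\item For $\alpha<1$ and $\beta>\alpha$, we have $\inf_{C>0}\Phi^{\Z}(C)>0$. If
also $g=1$, then for every $C>0$
\[
  \Phi(C)=1-m_\beta(D),\qquad
  m_\beta(D)=\inf\bigl\{\max_ap_a:\ H_\beta(X)\le D\bigr\}.
\]
\end{enumerate}
Parts (1)--(3) hold for $\Phi^{\Z}$ too. In particular, each of $\Phi$ and
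$\Phi^{\Z}$ tends to zero with $C$ if and only if $\beta\le\min\{\alpha,1\}$.
\end{theorem}

\subsection{One formula near the Shannon budget}

A single calculation gives part (1) for $h\alpha>1$, part (2), and the transition
between them.

\begin{theorem}[Crossover at any rate]\label{thm:cross}
Fix $h\ge2$, $g\ge1$, $\alpha\ge1$ and $D>0$, and let $k=h\alpha-1$. If
$C\downarrow0$ and $\beta\to1$ with $\beta\le1$, at any relative rate, then
\begin{equation}\label{eq:cross}
  \Phi(C)\ \sim\ \Phi^{\Z}(C)\ \sim\
  \frac{(1-\beta)D}{C^{-(1-\beta)/(h\alpha-\beta)}-1},
\end{equation}
where the last expression means $kD/\log(1/C)$ when $\beta=1$.
\end{theorem}

If $(1-\beta)\log(1/C)/k\to x\in(0,\infty)$, the last expression is asymptotic to
$\frac{kD}{\log(1/C)}\cdot\frac{x}{e^x-1}$. This special case is
\cite[Theorem~1.3]{Woo}. The general case answers the first half of
\cite[Question~8.1]{Woo}; see Remark~\ref{rem:window}.

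\subsection{Method and earlier work}\label{sec:related}

The problem belongs to the entropic theory of sumsets developed by Ruzsa
\cite{Ruzsa} and Tao \cite{Tao}, in which Sidon sets appear in work of Goh
\cite{Goh} and in \cite{LGK}. The closest work, and the only earlier proof we know
of the sharp bounds, is \cite{Woo}. We take several ideas from it: deleting a
lightest atom of each unwanted multiset; the power-sum comparisons for
$h\alpha\le1$ and for $\beta>1$; examples made of a heavy atom and separated
blocks with unique $(h-1)$-fold sums, together with the counting bound inside a
block; and dilution and torsion in part (4). Woo traces separated blocks to
\cite[Example~5.4]{LGK}. Three changes shorten the argument.

First, the upper bounds in \cite{Woo} rest on the Hellman--Raviv inequality
\cite{HR} and on a sharp extension of it to lists and R\'enyi orders
\cite[Theorem~3.1]{Woo}. We need neither. Fixing the labelling before deleting
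reduces lists to unique recovery. Each multiset of conditional probability at most
$\frac12$ then pays for itself, term by term, in an identity valid at every order.

Second, we do not split the atoms at a threshold. We bound one moment of the
deleted set, and Jensen's inequality compares that moment with the budget. This
replaces the separate tail estimates and optimizations in \cite{Woo}.

Third, the examples only have to satisfy the constraints, so a crude upper bound
on their loss suffices. For Theorem~\ref{thm:main}, the proof in \cite{Woo}
computes the loss exactly, saturates the budget, interpolates between the
resulting values of $C$, and takes a second limit in the block size. The one law
above replaces these steps. For general $h$ we use the classical moment curve
(see \cite[Theorem~1]{RT}) instead of the Bose--Chowla theorem \cite{BC}, a
possibility mentioned in \cite[Remark~5.3]{Woo}.

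We do not reprove the further results of \cite{Woo}, such as the optimal
coarsening constants, the exact integer values in regime (4), and the bounds for
finite sets. Section~\ref{sec:prelim} records the identity,
Sections~\ref{sec:deletion} and~\ref{sec:blocks} extend the two halves of the
proof above, Section~\ref{sec:proofs} deduces Theorems~\ref{thm:phase}
and~\ref{thm:cross}, and Section~\ref{sec:open} states two questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Conventions}
Put $k=h\alpha-1$. The letter $u$ denotes an $h$-element multiset of atoms of $X$,
and $w_u=\PR(U=u)$. We use the standard facts that $H_\alpha$ is additive over
independent variables, nonincreasing in $\alpha$, and nonincreasing under maps. A
constant labelling shows that $\Delta(X)\le H_\alpha(U)-H_\alpha(S)$.

A finitely supported law on $\Z^d$ may be treated as a law on $\Z$. Indeed, for a
large integer $Q$ the homomorphism $x\mapsto\sum_ix_iQ^i$ is injective on the
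support and on its $h$-fold sumset, so it preserves $H_\beta$, $\Delta$ and
$\delta$.

\subsection{An integral form of the entropy}
For $\alpha>0$ and $0<t\le1$ put
\[
  \ell_\alpha(t)=\int_t^1x^{\alpha-2}\,dx,
\]
which equals $(t^{\alpha-1}-1)/(1-\alpha)$ if $\alpha\ne1$ and $\log(1/t)$ if
$\alpha=1$. Directly from the definitions,
\begin{equation}\label{eq:T}
  T_\alpha(Y):=\sum_y\PR(Y=y)\,\ell_\alpha\bigl(\PR(Y=y)\bigr)
  =\int_0^{H_\alpha(Y)}e^{(1-\alpha)x}\,dx .
\end{equation}
This is the entropy of Havrda and Charv\'at \cite{HC} and Tsallis \cite{Tsallis}.
The budget $H_\beta(X)\le D$ is therefore equivalent to
\begin{equation}\label{eq:budget}
  T_\beta(X)\le D_\beta:=\int_0^De^{(1-\beta)x}\,dx .
\end{equation}
Suppose $H_\alpha(U)<\infty$, let $V=\pi(U)$ be any function of $U$, and put
$\sigma_u=\PR(V=\pi(u))\ge w_u$. Then $T_\alpha(V)=\sum_uw_u\ell_\alpha(\sigma_u)$.
Computing $T_\alpha(U)-T_\alpha(V)$ from each side of \eqref{eq:T} gives
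\begin{equation}\label{eq:id}
  \int_{H_\alpha(V)}^{H_\alpha(U)}e^{(1-\alpha)x}\,dx
  =\sum_uw_u^\alpha\int_1^{\sigma_u/w_u}x^{\alpha-2}\,dx .
\end{equation}

\section{Deletion}\label{sec:deletion}

\begin{lemma}[A moment of the deleted set]\label{lem:delete}
Let $\alpha\ge\min\{\beta,1\}$ and $C>0$, and suppose $\Delta(X)\le C$ and
$H_\beta(X)\le D$. There is a set $R$ of atoms whose removal leaves a $B_h[g]$
support and which satisfies
\[
  \sum_{a\in R}p_a^{h\alpha}\le\kappa C,\qquad\text{where }\kappa=4e^{hD}.
\]
\end{lemma}

\begin{proof}
Choose $\chi$ so that $V=(S,\chi(U))$ has $H_\alpha(U)-H_\alpha(V)\le2C$. Call $u$
\emph{doubtful} if $\sigma_u\ge2w_u$, and form $R$ by selecting a lightest atom
from each doubtful $u$. No multiset avoiding $R$ is doubtful, so no two such
multisets give the same value of $V$. At most $g$ of them can then share a sum.

The integrand on the left of \eqref{eq:id} is at most $e^{hD}$. This is clear if
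$\alpha\ge1$; otherwise $\beta\le\alpha$ and
$H_\alpha(U)\le hH_\alpha(X)\le hH_\beta(X)\le hD$. On the right, all terms are
nonnegative, and a doubtful $u$ contributes at least
$w_u^\alpha\int_1^2x^{-2}\,dx=w_u^\alpha/2$. Since $w_u\ge p_a^h$ when $a$ is a
lightest atom of $u$,
\[
  \sum_{a\in R}p_a^{h\alpha}\le\sum_{u\text{ doubtful}}w_u^\alpha\le4e^{hD}C.\qedhere
\]
\end{proof}

\section{Blocks from the moment curve}\label{sec:blocks}

A set of atoms of mass $r$ each and total mass $q$ has
$\sum p_a^{h\alpha}=qr^k$. The next lemma is thus a converse to
Lemma~\ref{lem:delete} for equal atoms.

\begin{lemma}[Integer examples]\label{lem:blocks}
For $0<\theta<1$ there are an integer $n\ge1$ and a constant $c>0$, depending only
on $\theta,h,g,\alpha$, with the following property. For every integer $N\ge1$ and
every $r>0$ with $q:=Nnr<1$, some integer-valued $X$, with $Nn$ atoms of mass $r$
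and one of mass $1-q$, satisfies
\[
  \delta(X)\ge(1-\theta)q,\qquad
  \Delta(X)\le\frac{c\,q\,r^k}{(1-q)^{h\alpha}},\qquad
  T_\beta(X)\le q\bigl(1+\ell_\beta(r)\bigr)\quad\text{for all }\beta>0.
\]
\end{lemma}

\begin{proof}
Let $n>h$ be prime, write $[t]$ for the least nonnegative residue of $t$ modulo
$n$, and put
\[
  F=\bigl\{(1,[t],[t^2],\dots,[t^{h-1}]):\ 0\le t<n\bigr\}\subset\Z^h .
\]
Place one copy of $F$, called a \emph{block}, in each summand of $(\Z^h)^N$. Give
these $Nn$ points mass $r$ each, and give the origin mass $1-q$. The bound on
$T_\beta$ follows from $t\ell_\beta(t)\le t\int_t^1x^{-2}\,dx=1-t$ at $t=1-q$.

\emph{Deletion cost.} A block has at most $(hn)^{h-1}$ different $h$-fold sums. A
$B_h[g]$ subset of it with $b$ points therefore has $b^h/h!\le g(hn)^{h-1}$. Fix
$n$ so large that this forces $b\le\theta n$. Then $\delta(X)\ge(1-\theta)q$.

\emph{Loss.} For each block, the sum $S$ displays the number $j$ of summands from
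that block and the first $h-1$ power sums, modulo $n$, of their parameters
$t_1,\dots,t_j$. If $j\le h-1$, Newton's identities recover $\prod_i(x-t_i)$ over
$\mathbb F_n$, and hence these summands. So in \eqref{eq:id} with $V=S$ we have
$\sigma_u=w_u$ unless $u$ lies entirely in one block. There are at most $Nn^h$ such
$u$. For each, all multisets with the same sum lie in the same block, whence
$r^h\le w_u\le\sigma_u\le(nr)^h$. The right side of \eqref{eq:id} is thus at most
\[
  Nn^h(nr)^{h\alpha}\int_1^{n^h}x^{\alpha-2}\,dx=:c\,q\,r^k .
\]
The integrand on the left is at least $1$ if $\alpha\le1$. If $\alpha>1$, it is at
least $e^{(1-\alpha)H_\alpha(U)}=\sum_uw_u^\alpha\ge(1-q)^{h\alpha}$. In both cases
the bound on $\Delta(X)$ follows.
\end{proof}

\section{Matching bounds in every regime}\label{sec:proofs}

In the upper bounds for parts (1)--(3), $X$ is any law satisfying the two
constraints, $R$ comes from Lemma~\ref{lem:delete}, and
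$\mu=\PR(X\in R)\ge\delta(X)$. We may assume $\mu>0$. In the lower bounds, $n$ and
$c$ come from Lemma~\ref{lem:blocks} and $c'=2^{h\alpha}c$, so that the example has
$\Delta(X)\le c'qr^k$ when $q\le\frac12$. As $\Phi^{\Z}\le\Phi$, it is enough to
bound $\Phi$ above and $\Phi^{\Z}$ below.

\subsection{The case \texorpdfstring{$h\alpha\le1$}{h alpha <= 1}}

\begin{proof}[Proof of Theorem~\ref{thm:phase}(1) for $h\alpha\le1$]
Here $\Theta=1/(h\alpha)$. Subadditivity of $t\mapsto t^{h\alpha}$ gives
$\mu^{h\alpha}\le\sum_{a\in R}p_a^{h\alpha}\le\kappa C$. Conversely, apply
Lemma~\ref{lem:blocks} with $\theta=\frac12$, $N=1$ and $r$ defined by
$c'nr^{h\alpha}=C$. As $C\downarrow0$ we have
$T_\beta(X)\le nr(1+\ell_\beta(r))\to0$. So for small $C$ both constraints hold,
and $\delta(X)\ge nr/2\asymp C^{\Theta}$.
\end{proof}

\subsection{The case \texorpdfstring{$h\alpha>1$}{h alpha > 1}: powers, logarithms and the crossover}

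\begin{proof}[Proof of Theorem~\ref{thm:phase}(1) for $h\alpha>1$, of Theorem~\ref{thm:phase}(2), and of Theorem~\ref{thm:cross}]
Here $k>0$ and $\beta\le\min\{\alpha,1\}$. Let $C\downarrow0$, with $\beta$ either
fixed or tending to $1$. Put
\[
  \varepsilon=1-\beta,\qquad r=C^{1/(k+\varepsilon)},\qquad
  \lambda=\ell_\beta(r),\qquad
  \eta=\frac{r^{-\varepsilon}}{\lambda}=\varepsilon+\frac1\lambda .
\]
From $\log(1/r)\le\lambda\le r^{-\varepsilon}\log(1/r)$ we see that
$\lambda\to\infty$, $r\lambda\to0$ and $\eta$ stays bounded. For fixed $\beta<1$ we
have $\lambda\asymp r^{-\varepsilon}=C^{-\Theta}$, so part (1) asserts that
$\lambda\Phi(C)\asymp1$. Formula \eqref{eq:cross}, which contains part (2),
asserts that $\lambda\Phi(C)\to D$ when $\beta\to1$. In that case $\eta\to0$ and
$D_\beta\to D$.

\emph{Upper bound.} The function
$y\mapsto\ell_\beta(e^{-y})=\int_0^ye^{\varepsilon x}\,dx$ is convex, and its
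tangent at $y=\log(1/r)$ gives
$\ell_\beta(p)\ge\lambda-r^{-\varepsilon}\log(p/r)$. By \eqref{eq:budget}, Jensen's
inequality and Lemma~\ref{lem:delete},
\[
  D_\beta\ \ge\ \sum_{a\in R}p_a\ell_\beta(p_a)
  \ \ge\ \mu\lambda-\frac{r^{-\varepsilon}}k\sum_{a\in R}p_a\log\frac{p_a^k}{r^k}
  \ \ge\ \mu\lambda-\frac{\mu r^{-\varepsilon}}k\log\frac{\kappa C}{\mu r^k}.
\]
With $z=\mu r^{-\varepsilon}=\eta\mu\lambda$, and since $C=r^{k+\varepsilon}$, this
reads
\begin{equation}\label{eq:key}
  \mu\lambda\le D_\beta+\frac zk\log\frac\kappa z .
\end{equation}
The last term is at most $\kappa/k$, so $\mu\lambda=O(1)$ uniformly in $X$. If
$\beta\to1$, it follows that $z=O(\eta)\to0$, and \eqref{eq:key} becomes
$\mu\lambda\le D+o(1)$, again uniformly.

\emph{Lower bound.} Fix $\theta\in(0,1)$, and let $q$ be the largest integer
multiple of $nr$ not exceeding
$\min\{D_\beta/(1+\lambda),\,r^\varepsilon/c'\}$. Because $\lambda\to\infty$ and
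$r\lambda\to0$,
\[
  \lambda q=\min\Bigl\{D_\beta,\frac1{c'\eta}\Bigr\}+o(1).
\]
In particular $0<q\le\frac12$ for small $C$. The law of Lemma~\ref{lem:blocks} then
has $T_\beta(X)\le q(1+\lambda)\le D_\beta$ and
$\Delta(X)\le c'qr^k\le r^{k+\varepsilon}=C$. Hence
$\lambda\Phi^{\Z}(C)\ge(1-\theta)\lambda q$. This is bounded away from zero, and it
tends to $(1-\theta)D$ if $\beta\to1$. As $\theta$ is arbitrary, the lower bounds
follow.
\end{proof}

\begin{remark}[the range of the crossover profile]\label{rem:window}
In the setting of Theorem~\ref{thm:cross}, with $\beta<1$, put $L=\log(1/C)$,
$x=\varepsilon L/k$ and $x'=x/(1+x/L)$. By \eqref{eq:cross}, the ratio of $\Phi(C)$
to $\frac{kD}{L}\cdot\frac x{e^x-1}$ is asymptotic to
\[
  \frac{e^x-1}{e^{x'}-1}=e^{x-x'}\,\frac{1-e^{-x}}{1-e^{-x'}}
  \sim\exp\Bigl(\frac{x^2}{L+x}\Bigr),
\]
since the middle fraction lies between $1$ and $x/x'=1+\varepsilon/k$. The ratio
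tends to $1$ if $x=o(\sqrt L)$, and to $e^{t^2}$ if $x=t\sqrt L$ with $t>0$ fixed.
So the profile has uniformly vanishing relative error on $0\le x\le M(C)$ if and
only if $M(C)=o(\sqrt L)$.
\end{remark}

\subsection{Budget order above one}

\begin{proof}[Proof of Theorem~\ref{thm:phase}(3)]
The budget now says that $\sum_ap_a^\beta\ge(1-q_*)^\beta$. Since
$k\nu\le\beta-1$ and $\nu\le1$, Jensen's inequality for the random variable
$p_X^k\mathbf 1_{\{X\in R\}}$ gives
\[
  \sum_{a\in R}p_a^\beta\le\sum_{a\in R}p_a\,(p_a^k)^\nu
  \le\Bigl(\sum_{a\in R}p_a^{k+1}\Bigr)^{\nu}\le(\kappa C)^\nu .
\]
Also $\sum_{a\notin R}p_a^\beta\le(1-\mu)^\beta$. Therefore
$(1-\mu)^\beta\ge(1-q_*)^\beta-(\kappa C)^\nu$, and as $q_*<1$ this yields
$\mu\le q_*+O(C^\nu)$.

Conversely, take $r=q_*/(Nn)$ in Lemma~\ref{lem:blocks}. The atom of mass $1-q_*$
meets the budget by itself, and $\Delta(X)\to0$ as $N\to\infty$ because $k>0$. So
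$\Phi^{\Z}(C)\ge(1-\theta)q_*$ for all $C>0$ and $\theta\in(0,1)$.
\end{proof}

\subsection{Dilution}

\begin{lemma}[Adding light atoms]\label{lem:dilute}
Let $0<\alpha<\min\{\beta,1\}$, and let $Y$ be finitely supported on an abelian
group $G$, with $H_\beta(Y)<D$. Then $\Phi(C)\ge\delta(Y)$ for every $C>0$. If
$G=\Z$, then also $\Phi^{\Z}(C)\ge\delta(Y)$.
\end{lemma}

\begin{proof}
Fix $\gamma$ with $\alpha<\gamma<\min\{\beta,1\}$, put $r=N^{-1/\gamma}$, and let
$N\to\infty$. Then $Nr\to0$ and $Nr\ell_\beta(r)\to0$, while
$\Psi:=Nr^\alpha\to\infty$. On $G\times\Z^N$, let $X$ take each of the $N$ new
values $(0,e_i)$ with probability $r$, where $e_i$ are the unit vectors, and
otherwise be distributed as $(Y,0)$. Then $T_\beta(X)\to T_\beta(Y)<D_\beta$ and
$\delta(X)\ge(1-Nr)\delta(Y)$.

Write $\sum_uw_u^\alpha=M+M'$, where $M$ collects the multisets made of new atoms
only. Then $M\ge\binom Nhr^{h\alpha}\asymp\Psi^h$. There are $O(N^j)$ multisets
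with $j$ new atoms, counted with multiplicity, and each has probability $O(r^j)$;
so $M'=O(\Psi^{h-1})$. A multiset of new atoms is determined by its sum, so
$\sum_s\PR(S=s)^\alpha\ge M$. Hence
$(1-\alpha)\Delta(X)\le\log(1+M'/M)\to0$. If $G=\Z$, the law of $X$ transfers to
$\Z$ as in Section~\ref{sec:prelim}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:phase}(4)]
The set $\{0,\dots,2g\}$ is not $B_h[g]$, since the $g+1$ multisets
$\{i,2g-i,0,\dots,0\}$ with $0\le i\le g$ share a sum. A law with exactly this
support and with enough mass at $0$ has $H_\beta(Y)<D$ and $\delta(Y)>0$.
Lemma~\ref{lem:dilute} gives the first claim.

Let $g=1$. Keeping only a heaviest atom shows that $\Phi(C)\le1-m_\beta(D)$. For
the converse, it suffices to prove $\Phi(C)\ge1-p_1$ for every law
$1>p_1\ge p_2\ge\cdots$ within the budget. Take $0<t<1-p_1$ and move mass $t$ from
the end of this list to its first entry, so that the partial sums become
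$\min\{1,p_1+\dots+p_j+t\}$. The new law has finite support. The function
$\phi(x)=x\ell_\beta(x)$, with $\phi(0)=0$, has $\phi''(x)=-\beta x^{\beta-2}<0$.
So the first term of $T_\beta=\sum_j\phi(p_j)$ changes by less than $t\phi'(p_1)$,
and the other terms together by at most $-t\phi'(p_1)$. The new law therefore has
$H_\beta<D$. Place it on distinct points of $(\Z/h\Z)^d$, for a large $d$. There
$ha=0$ for every $a$, so a $B_h[1]$ set has at most one point.
Lemma~\ref{lem:dilute} gives $\Phi(C)\ge1-p_1-t$, and we let $t\downarrow0$.
\end{proof}

The four parts cover all pairs $(\alpha,\beta)$, which gives the last assertion of
Theorem~\ref{thm:phase}.

\section{Open problems}\label{sec:open}

\begin{question}
The proof of Theorem~\ref{thm:main} places $D/\Phi^{\Z}(C,D)$ between
$L-\log L-O_D(1)$ and $L+4\log L+O_D(1)$. Does
$(D/\Phi^{\Z}(C,D)-L)/\log L$ converge, and does the answer change when all
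abelian groups are allowed?
\end{question}

\begin{question}
For fixed $\beta<1$, the constants $\kappa$ and $c$ affect our bounds at leading
order. Does $C^{-\Theta}\Phi(C)$ converge in Theorem~\ref{thm:phase}(1)? The
optimal constants there are the subject of the second half of
\cite[Question~8.1]{Woo}, which we do not settle.
\end{question}

\end{document}
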